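\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\na}[1]{\|#1\|_{(\alpha)}}
\newcommand{\law}{\stackrel{law}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Least Squares Estimation for the Complex Fractional Ornstein-Uhlenbeck Process with Any Hurst Parameter and with Unknown Noise Spectrum}
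\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alazemi, Alsenafi, Chen and Zhou proved that the least squares estimator of the drift of the complex fractional Ornstein-Uhlenbeck process is strongly consistent and asymptotically normal for $H\in(\frac14,\frac34)$. Their estimator does not exist for $H\le\frac14$, and for $H\ne\frac12$ it cannot be computed without knowing the drift. We first show that their theorem is one case of a theorem on weighted least squares that covers every $H\in(0,1)$. We then construct a least squares statistic, given in closed form, that uses neither $H$ nor the noise level. If the drift is not real, it is strongly consistent and $\sqrt T$-asymptotically normal for every $H\in(0,1)$, and indeed for a nonparametric class of Gaussian noises. Its limiting covariance does not depend on the noise, and we prove that it is optimal in this class. For a real drift no regular estimator exists in this class.
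\end{abstract}

\noindent\textbf{AMS classification:} 60G15; 60G22; 62M09; 62M15

\section{Introduction and main results}

For the real fractional Ornstein-Uhlenbeck process, least squares estimation of the drift is understood for all Hurst parameters (see \citealp{hnz}). In two dimensions the theory has been limited by the divergence of the L\'evy area. This paper treats the basic two-dimensional model, the complex Ornstein-Uhlenbeck process
\begin{equation}\label{model}
\mathrm dZ_t=-\gamma Z_t\dif t+\mathrm d\zeta_t,\qquad Z_0=0,\qquad \gamma=\lambda-\mi\omega,\quad\lambda>0,
\end{equation}
which \citet{aks} used, with Brownian noise, to describe the Chandler wobble. Here $\zeta=(B^1+\mi B^2)/\sqrt2$, and for the moment $B^1,B^2$ are independent fractional Brownian motions (fBm) with Hurst parameter $H$. We identify $\mathbb C$ with $\R^2$.

\citet{chw} introduced the least squares estimator
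\begin{equation}\label{lse}
\hat\gamma_T=\gamma-\frac{\int_0^T\bar Z_t\dif\zeta_t}{\int_0^T|Z_t|^2\dif t},
\end{equation}
whose numerator is a divergence integral. They proved strong consistency and asymptotic normality for $H\in[\frac12,\frac34)$. \citet[Theorem 1.1]{aacz} extended this to $H\in(\frac14,\frac34)$, and \citet{ccl} have since obtained optimal rates of normal approximation for the numerator. Two limitations are noted in \citet{aacz}. The numerator does not exist when $H\le\frac14$. Also, the divergence integral contains a correction that depends on $\gamma$, so \eqref{lse} is not a statistic. We address these in turn.

Write
\[
\widehat Z_T(\xi)=\int_0^Te^{-\mi\xi t}Z_t\dif t,\qquad \widehat\zeta_T(\xi)=\int_0^Te^{-\mi\xi t}\dif\zeta_t .
\]
Fix $K\in(0,1)$, and measure the residual $\dot Z+\gamma Z$ in the Sobolev norm with Fourier weight $p(\xi)=|\xi|^{2K-1}$. The formal minimization that gives \eqref{lse} now gives
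\begin{equation}\label{wlse}
\hat\gamma^K_T=\gamma-\frac{X_T}{D_T},\qquad D_T=\frac1{2\pi}\int_\R p\,|\widehat Z_T|^2\dif\xi,
\end{equation}
where $X_T$ is the limit in $L^2(\Omega)$, as $N\to\infty$, of
\[
X_{T,N}=\frac1{2\pi}\int_{-N}^Np\,\Big(\overline{\widehat Z_T}\,\widehat\zeta_T-\E\big[\overline{\widehat Z_T}\,\widehat\zeta_T\big]\Big)\dif\xi .
\]

\begin{theorem}\label{thm1}
Let $H\in(0,1)$ and $\omega\in\R$, and let $K$ satisfy
\begin{equation}\label{K}
|K-H|<\tfrac14,\qquad H<2K<1+H .
\end{equation}
Then $X_T$ exists, and $X_T$, $D_T$ have modifications continuous in $T\ge1$, which we use. For $K=\frac12$, \eqref{wlse} coincides with \eqref{lse}. As $T\to\infty$:
\begin{enumerate}
\item[(i)] $\hat\gamma_T^K\to\gamma$ almost surely;
\item[(ii)] we have
\[
\sqrt T(\hat\gamma^K_T-\gamma)\law\mathcal N\left(0,\frac1{2d^2}\begin{bmatrix}\sigma^2+c&b\\b&\sigma^2-c\end{bmatrix}\right),
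\]
where, with $\nu=2(K-H)$,
\[
\sigma^2=\frac{\RE\gamma^{2\nu}}{\lambda}(1+\sec\pi\nu),\qquad
c+\mi b=-2\nu\bar\gamma^{2\nu-1}(1+\sec\pi\nu),\qquad
d=\frac{\RE\gamma^\nu}{\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $K\in[\frac14,\frac34]$, the first condition in \eqref{K} implies the second. Thus $K=\frac14$ covers all $H\in(0,\frac12)$, and $K=\frac34$ covers all $H\in(\frac12,1)$. The choice $K=H$ is always allowed and gives the covariance $\lambda\mathsf I_2$.

The case $K=\frac12$ is Theorem 1.1 of \citet{aacz}. The constants $\sigma^2,c,b,d$ agree with theirs by the reflection formula for $\Gamma$. The factor $\frac12$ in the covariance appears in their Theorem 2.7 but is omitted in their Theorem 1.1.
\end{remark}

For $H\le\frac14$ one could instead keep $K=\frac12$ and let the cutoff $N$ grow with $T$. The next result shows that the rate $\sqrt T$ is then always lost. Put
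\[
r(\xi)=\frac1{\gamma+\mi\xi},\qquad q(\xi)=|\gamma+\mi\xi|^2=\xi^2-2\omega\xi+|\gamma|^2,\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
\]

\begin{proposition}\label{cutoff}
Let $H\in(0,\frac14]$, $K=\frac12$ and $N=N_T\to\infty$. Put $\hat\gamma_{T,N}=\gamma-X_{T,N}/D_T$, $\kappa_N=\int_1^N\xi^{-4H}\dif\xi$ and $f=c_H|\xi|^{1-2H}/q$. Then
\[
\Big(\sqrt T\RE(\hat\gamma_{T,N}-\gamma),\ \sqrt{T/\kappa_N}\,\IM(\hat\gamma_{T,N}-\gamma)\Big)\law
\mathcal N\left(0,\frac{2\pi}{(\int f)^2}\begin{bmatrix}\lambda^2\int f^2&0\\0&2c_H^2\end{bmatrix}\right).
\]
In particular, $\hat\gamma_{T,N}\to\gamma$ in probability if and only if $\kappa_N=o(T)$.
\end{proposition}

This is an analogue of the central limit theorem of \citet{unt} for the rescaled L\'evy area.

The ratio \eqref{wlse} still involves $\gamma$ through its centering. We now construct a true statistic, and we allow the spectrum of the noise to be unknown. Let $\G$ be the set of even functions $g$, positive and continuous on $\R\setminus\{0\}$, for which there are $C\ge1$ and $\alpha,\beta\in[0,1)$ such that
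\begin{equation}\label{class}
C^{-1}(\eta/\xi)^{-\beta}\le\frac{g(\eta)}{g(\xi)}\le C(\eta/\xi)^{\alpha},\qquad 0<\xi\le\eta .
\end{equation}
We say that $\zeta$ has spectral density $g$ if $B^1,B^2$ are independent centered continuous Gaussian processes with stationary increments and
\begin{equation}\label{variogram}
\E[(B^1_t)^2]=\E[(B^2_t)^2]=\int_\R\frac{|e^{\mi t\xi}-1|^2}{\xi^2}\,g(\xi)\dif\xi .
\end{equation}
For fBm, $g=c_H|\xi|^{1-2H}$, $\alpha=(1-2H)^+$ and $\beta=(2H-1)^+$. The class $\G$ is closed under sums and positive multiples, so it also covers all finite mixtures of independent fBms.

The stationary solution of the equation in \eqref{model} has spectral density $f=g/q$. Since $qf$ is even,
\begin{equation}\label{rotary}
\xi^2\big(f(\xi)-f(-\xi)\big)=|\gamma|^2\big(f(-\xi)-f(\xi)\big)+\omega\cdot2\xi\big(f(\xi)+f(-\xi)\big).
\end{equation}
This relation is linear in $\theta=(|\gamma|^2,\omega)^\top$ and does not contain $g$. We fit it by least squares to the periodogram $I_T=|\widehat Z_T|^2/(2\pi T)$.

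Let $T\ge3$ be an integer (otherwise use $\lfloor T\rfloor$), and let $m=\lceil\log T\rceil$. For $1\le j\le m^2$ put $\Lambda_j=[\frac jm,\frac{j+1}m)$ and
\begin{align*}
y_j&=m\int_{\Lambda_j}\xi^2\big(I_T(\xi)-I_T(-\xi)\big)\dif\xi,&
x_j&=m\int_{\Lambda_j}\begin{pmatrix}I_T(-\xi)-I_T(\xi)\\2\xi\,(I_T(\xi)+I_T(-\xi))\end{pmatrix}\dif\xi,\\
a_j^\pm&=m\int_{\Lambda_j}I_T(\pm\xi)\dif\xi,&
u_j&=\frac mj\Big(\frac1{a_j^-}-\frac1{a_j^+}\Big).
\end{align*}
Minimizing $\sum_ju_j^2(y_j-x_j^\top\theta)^2$ leads to
\begin{equation}\label{blind}
\tilde\theta_T=\begin{pmatrix}\tilde\rho_T\\\tilde\omega_T\end{pmatrix}=\Big(\sum_ju_j^2x_jx_j^\top\Big)^{-1}\sum_ju_j^2x_jy_j,\qquad
\tilde\gamma_T=\sqrt{(\tilde\rho_T-\tilde\omega_T^2)^+}-\mi\tilde\omega_T .
\end{equation}
We set $\tilde\theta_T=0$ if this expression is undefined. The statistic $\tilde\gamma_T$ depends on the observed path alone and involves no stochastic integral.

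\begin{theorem}\label{thm2}
Let $\omega\ne0$. Let $\zeta$ be a complex fBm with any $H\in(0,1)$ or, more generally, have any spectral density $g\in\G$. As $T\to\infty$:
\begin{enumerate}
\item[(i)] $\tilde\gamma_T\to\gamma$ almost surely;
\item[(ii)] $\sqrt T(\tilde\gamma_T-\gamma)\law\mathcal N(0,\Sigma)$, where
\[
\Sigma=\frac{2\lambda}{\omega^2}\begin{bmatrix}\omega^2+2\lambda^2&-\lambda\omega\\-\lambda\omega&\omega^2\end{bmatrix}.
\]
\end{enumerate}
\end{theorem}

The limit is the same for every noise, so there is no transition at $H=\frac14$ or at $H=\frac34$. The condition $\omega\neq0$ is also the standing assumption in Section 4 of \citet{aacz}. We show next that neither this condition nor the matrix $\Sigma$ can be improved.

Fix $(\gamma,g)$. Let $z\in\mathbb C$, and let $k$ be a real, even, continuous function with $(1+|\xi|)k(\xi)$ bounded. For large $T$, denote by $\PP^T_{z,k}$ the law of $(Z_t)_{t\le T}$ when the drift is $\gamma+z/\sqrt T$ and the spectral density is $g(1+k/\sqrt T)\in\G$. An estimator $\gamma_T^*$ is called \emph{regular} if, under $\PP^T_{z,k}$, the variable $\sqrt T(\gamma^*_T-\gamma)-z$ has a limit law that does not depend on $(z,k)$.

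\begin{theorem}\label{thm3}
Let $g\in\G$.
\begin{enumerate}
\item[(i)] Let $\omega\ne0$. Then $\tilde\gamma_T$ is regular, and the limit law of any regular estimator is the convolution of $\mathcal N(0,\Sigma)$ with a probability measure. Moreover, for any estimator $\gamma_T^*$ and any loss $L\ge0$ with closed, convex, symmetric sublevel sets,
\[
\sup_{\mathcal A}\liminf_{T\to\infty}\max_{(z,k)\in\mathcal A}\E^T_{z,k}L\big(\sqrt T(\gamma_T^*-\gamma)-z\big)\ge\int L\dif\mathcal N(0,\Sigma),
\]
where the supremum is over finite sets $\mathcal A$.
\item[(ii)] Let $\omega=0$. For each real $z$ there is a $k$ such that $\|\PP^T_{z,k}-\PP^T_{0,0}\|_{TV}\to0$. Hence no regular estimator exists.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm3} concerns an unknown spectrum. If $g$ is known, the information bound is the smaller matrix $\lambda\mathsf I_2$ (Proposition \ref{lan} with $k=0$). If the noise is known to be exactly an fBm, a continuous path determines $H$ and likelihood methods are available (see \citealp{klb,mw}). The eigenvalues of $\Sigma$ are $2\lambda|\gamma|/(|\gamma|\pm\lambda)$. For a weakly damped oscillation, having no model for the spectrum therefore costs a factor of about two in variance.
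\end{remark}

With a fixed number of bands, consistency and the rate $\sqrt T$ do not require Gaussianity either.

\begin{proposition}\label{nongauss}
Let $\omega\ne0$. Let $B^1,B^2$ be independent centered continuous processes on $\R$ that satisfy \eqref{variogram} with $g\in\G$, and suppose that the increments of $(B^1,B^2)$ are strictly stationary and ergodic. Define $\tilde\gamma_T$ by \eqref{blind} with a fixed $m\ge2$. Then $\tilde\gamma_T\to\gamma$ almost surely, and $\tilde\gamma_T-\gamma=O_P(T^{-1/2})$.
\end{proposition}

Several ingredients come from earlier work. The ratio $(f(\xi)-f(-\xi))/(f(\xi)+f(-\xi))$ is the rotary coefficient of oceanography. Its use for wind-driven currents, with formulas of the type \eqref{rotary}, goes back to \citet{gon}; see \citet{cw} for its sampling properties and \citet{sole} for Whittle estimation with rotary spectra. \citet{vvitt} estimate a positive definite drift matrix under general noise with stationary increments, using the variance function of the noise. We know of no earlier limit theorem or efficiency bound for \eqref{model} with unknown noise spectrum.

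Weighting a periodogram is Whittle's idea (see \citealp{ft}), and our treatment of quadratic forms follows the Toeplitz approach (see \citealp{av}). The Fourier description of the Hilbert space of fBm is that of \citet{pt}, also used by \citet{hnz} and \citet{aacz}. Our main tool is the weighted inequality of \citet{hmw}. It shows that truncation to $[0,T]$ is bounded on this space uniformly in $T$, which reduces all second moments to those of white noise. \citet{mw} use a related uniform comparison with the Brownian model, in the time domain.

Section \ref{sec2} introduces the truncation operator and the double Wiener-It\^o integrals that we need, and Section \ref{sec3} gives their asymptotics. Section \ref{sec4} proves Theorems \ref{thm1} and \ref{thm2} and Propositions \ref{cutoff} and \ref{nongauss}. Section \ref{sec5} proves Theorem \ref{thm3}. Elementary estimates and integrals are in the Appendix.

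Constants $C$ may depend on $\gamma,g,K$ and on fixed test functions, but not on $T,N,j$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$. Integrals without limits are over $\R$, and a function is identified with the operator of multiplication by it.

\section{The Hilbert space of the noise and the truncation operator}\label{sec2}

Fix $g\in\G$. Let $L^2=L^2(\R;\mathbb C)$, with norm $\|\cdot\|$, and let $\F\phi(\xi)=\int e^{\mi\xi t}\phi(t)\dif t$. Let $W$ be a complex isonormal process over $L^2$, so that $\E[W(x)\overline{W(y)}]=\langle x,y\rangle$ and $\E[W(x)W(y)]=0$. Since $g$ is even, we may realize the noise as $\zeta_t=W(\sqrt g\,\F\1_{[0,t]})$. A function $\phi$ of bounded variation on $[0,T]$, extended by zero, is a superposition of the indicators $\1_{[0,t]}$, $t\le T$. Hence
\[
\int_0^T\phi\dif\zeta=W(\sqrt g\,\F\phi),
\]
and $\sqrt g\,\F\phi$ lies in the closed span $\FH_T$ of $\{\sqrt g\,\F\1_{[0,t]}:t\le T\}$.

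The orthogonal projection $P_T=\F\1_{[0,T]}\F^{-1}$ has the kernel $P_T(\eta,\xi)=\frac1{2\pi}\int_0^Te^{\mi(\eta-\xi)t}\dif t$, and
\begin{equation}\label{fejer}
|P_T(\eta,\xi)|^2=\frac T{2\pi}F_T(\eta-\xi),\qquad F_T(x)=\frac{|e^{\mi Tx}-1|^2}{2\pi Tx^2}.
\end{equation}
The Fej\'er kernel $F_T$ is an even probability density. Put
\[
g_T=F_T*g,\qquad e_\xi=\sqrt g\,P_T(\cdot,\xi)\in\FH_T,\qquad U_T=g^{1/2}P_T\,g^{-1/2}.
\]
Then $g_T$ is even, $\widehat\zeta_T(\xi)=2\pi W(e_\xi)$, and $J_T:=|\widehat\zeta_T|^2/(2\pi T)$ has mean $g_T$. We often write $P,U$ for $P_T,U_T$.

\begin{lemma}\label{bounded}
$U_T$ extends to a bounded idempotent operator on $L^2$ with range $\FH_T$, and $\sup_{T>0}\op{U_T}<\infty$.
\end{lemma}

\begin{proof}
By \citet{hmw}, the Hilbert transform is bounded on $L^2(g\dif\xi)$ provided that $\sup_I|I|^{-2}\int_Ig\int_Ig^{-1}<\infty$, where $I$ ranges over bounded intervals. This condition holds by Lemma \ref{appA}(i). So $P_+=\F\1_{[0,\infty)}\F^{-1}$ is bounded on $L^2(g\dif\xi)$. Since $P_T=P_+-e^{\mi T\cdot}P_+e^{-\mi T\cdot}$, the uniform bound follows.

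If $x$ has compact support in $\R\setminus\{0\}$, then $Ux=\int x(\xi)g(\xi)^{-1/2}e_\xi\dif\xi\in\FH_T$. Such $x$ are dense in $L^2$, and $U$ fixes every generator of $\FH_T$.
\end{proof}

When $w\sqrt g\in L^2$, define the Gaussian variable $R_T(w)=W\big(U_T(e^{\mi T\cdot}w\sqrt g)\big)$. By Lemma \ref{bounded}, and because $e^{\mi T\cdot}r=\F(e^{-\gamma(T-\cdot)}\1_{(-\infty,T]})$,
\begin{equation}\label{Rbound}
\E|R_T(w)|^2\le C\int|w|^2g,\qquad Z_T=R_T(r).
\end{equation}

\subsection{Complex double Wiener-It\^o integrals}

We view the $(1,1)$ Wiener-It\^o integral $I_{1,1}$ as the linear isometry from Hilbert-Schmidt operators on $L^2$ into $L^2(\Omega)$ that sends $\langle\cdot,y\rangle x$ to $W(x)\overline{W(y)}-\langle x,y\rangle$. It satisfies $\overline{I_{1,1}(A)}=I_{1,1}(A^*)$. By hypercontractivity, each $L^n(\Omega)$ norm of $I_{1,1}(A)$ is at most $C_n\hs A$.

If $A$ is self-adjoint with eigenvalues $\mu_n$, then $I_{1,1}(A)=\sum_n\mu_n(|\chi_n|^2-1)$, with independent standard complex normal $\chi_n$. For self-adjoint $A_T$, Lindeberg's theorem therefore gives
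\begin{equation}\label{lindeberg}
\frac{\hs{A_T}^2}T\to\tau^2,\quad\frac{\op{A_T}}{\sqrt T}\to0\quad\Longrightarrow\quad\frac{I_{1,1}(A_T)}{\sqrt T}\law\mathcal N(0,\tau^2).
\end{equation}

With $\alpha$ as in \eqref{class}, let $\na s^2=\int|s|^2(1+|\xi|^{-\alpha})\dif\xi$. By \eqref{fejer} and Lemma \ref{appA}(ii), for all $T>0$,
\begin{equation}\label{Us}
\hs{U_Ts}^2=\frac T{2\pi}\int|s|^2\frac{g_T}g\le C(T+T^{1-\alpha})\na s^2 .
\end{equation}
For unbounded $s$, the operators $Us$, $Ps$ and their adjoints are defined by their kernels. When $\na s<\infty$ we set $Q_T(s)=I_{1,1}(U_TsU_T^*)$. Then $\overline{Q_T(s)}=Q_T(\bar s)$, and
\begin{equation}\label{Qbound}
\E|Q_T(s)|^2\le CT\na s^2,\qquad T\ge1 .
\end{equation}
The constants in \eqref{Rbound}, \eqref{Us} and \eqref{Qbound} depend only on $g$.

\begin{lemma}\label{repr}
Let $w$ be integrable and compactly supported, with $w\sqrt g\in L^2$ and $\na{wg}<\infty$. Then
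\begin{equation}\label{repr1}
\int w(J_T-g_T)=\frac{2\pi}TQ_T(wg),\qquad\frac1{2\pi}\int w(\xi)e^{\mi\xi T}\widehat\zeta_T(\xi)\dif\xi=R_T(w).
\end{equation}
If $w$ is real, then also
\begin{equation}\label{repr2}
\int wqI_T=\int wJ_T+\frac1T\Big(\frac{|Z_T|^2}{2\pi}\int w-2\RE\big(\bar Z_TR_T(w)\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The map $\xi\mapsto e_\xi$ is continuous. As Bochner integrals,
\[
\int w(\xi)\langle\cdot,e_\xi\rangle e_\xi\dif\xi=U(wg)U^*,\qquad\int w(\xi)e^{\mi\xi T}e_\xi\dif\xi=U(e^{\mi T\cdot}w\sqrt g).
\]
Applying $I_{1,1}$ and $W$ gives \eqref{repr1}. Integration by parts in \eqref{model} gives
\begin{equation}\label{ibp}
(\gamma+\mi\xi)\widehat Z_T(\xi)=\widehat\zeta_T(\xi)-e^{-\mi\xi T}Z_T .
\end{equation}
Taking squared moduli and integrating against $w$ gives \eqref{repr2}.
\end{proof}

\section{The second moments and limits of the double Wiener-It\^o integrals}\label{sec3}

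We write $A_T\approx A'_T$ if $\hs{A_T-A'_T}=o(\sqrt T)$. This relation is preserved by taking adjoints and by multiplying by uniformly bounded operators.

\begin{proposition}\label{clt}
If $\na s<\infty$, then
\begin{equation}\label{approx}
Us\approx Ps\approx sP\approx PsP\approx UsU^*,\qquad\hs{Ps}^2=\frac T{2\pi}\int|s|^2 .
\end{equation}
For finitely many real functions $s_i$ with $\na{s_i}<\infty$, the vector $(Q_T(s_i)/\sqrt T)_i$ converges in law to a centered normal vector with covariances $\frac1{2\pi}\int s_is_j$.
\end{proposition}

\begin{proof}
By \eqref{fejer}, the formula for $\hs{Ps}$ holds, and
\begin{align}
\hs{(U-P)s}^2&=\frac T{2\pi}\int|s|^2\delta_T,\qquad\delta_T(\xi)=\int F_T(\eta-\xi)\Big(\sqrt{g(\eta)/g(\xi)}-1\Big)^2\dif\eta,\label{id1}\\
\hs{Ps-sP}^2&=\frac T{2\pi}\int F_T(x)\,\|s(\cdot+x)-s\|^2\dif x .\label{id2}
\end{align}
By Lemma \ref{appA}, $\delta_T\to0$ pointwise off the origin, and $\delta_T\le1+g_T/g\le C(1+|\xi|^{-\alpha})$ for $T\ge1$. So \eqref{id1} is $o(T)$ by dominated convergence. The quantity \eqref{id2} is $o(T)$ because translation is continuous in $L^2$. Thus $Us\approx Ps\approx sP$, and hence $PsP\approx Ps$. Taking adjoints in $U\bar s\approx P\bar s$ gives $sU^*\approx sP$, so $UsU^*\approx PsU^*\approx PsP$.

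For real $s$ the operator $PsP$ is self-adjoint, and $\op{PsP}\le M+\hs{Ps\1_{\{|s|>M\}}}$ for every $M>0$. Hence $\op{PsP}=o(\sqrt T)$. The last assertion follows from \eqref{lindeberg}, \eqref{approx} and the Cram\'er-Wold device.
\end{proof}

\begin{proposition}\label{as}
Suppose that $\na s<\infty$ and that $\int|w|^2g\,(|\xi|^\epsilon+|\xi|^{-\epsilon})\dif\xi<\infty$ for some $\epsilon\in(0,1)$. Then $Q_T(s)$ and $R_T(w)$ have modifications continuous in $T\ge1$, and almost surely $Q_T(s)=o(T)$ and $R_T(w)=o(\sqrt T)$.
\end{proposition}

\begin{proof}
Let $0<h\le1$. We have $U_{T+h}-U_T=e^{\mi T\cdot}U_he^{-\mi T\cdot}$. So Lemma \ref{bounded} and \eqref{Us} give
\[
\E|Q_{T+h}(s)-Q_T(s)|^2\le C\hs{U_hs}^2\le Ch^{1-\alpha}.
\]
With $x=w\sqrt g$, the same identity gives
\[
\E|R_{T+h}(w)-R_T(w)|^2\le C\|(e^{\mi h\cdot}-1)x\|^2+C\|U_hx\|^2 .
\]
The first term is at most $Ch^\epsilon$. For the second, let $M=h^{-(1-\alpha)/2}$ and $E=\{M^{-1}\le|\xi|\le M\}$. Then
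\[
\|U_hx\|^2\le C\hs{U_h\1_E}^2+C\|x\1_{E^c}\|^2\le C(h^{1-\alpha}M+M^{-\epsilon}).
\]
Thus both processes have increments with second moment at most $Ch^\delta$, for some $\delta>0$ and uniformly in $T$.

By hypercontractivity and Kolmogorov's criterion, they have continuous modifications whose oscillations on $[n,n+1]$ have all moments bounded in $n$. The variables $Q_n(s)/\sqrt n$ and $R_n(w)$ also have all moments bounded, by \eqref{Qbound} and \eqref{Rbound}. The Borel-Cantelli lemma completes the proof.
\end{proof}

In particular, $Z_T=R_T(r)=o(\sqrt T)$ almost surely.

\section{Statistical inference for Hurst parameter $H\in(0,1)$}\label{sec4}

\subsection{The weighted least squares ratio}

In this subsection $g=c_H|\xi|^{1-2H}$ and $\alpha=(1-2H)^+$. We assume that $H<2K<1+H$ and $\nu>-\frac12$, which is the case in both Theorem \ref{thm1} and Proposition \ref{cutoff}. Note that $\nu<1$. Put
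\[
w=p\bar r,\qquad v=p/q,\qquad s=wg=c_H|\xi|^\nu\bar r,
\]
and let $w_N,v_N,s_N$ be their restrictions to $[-N,N]$.

We have $|w|^2g=c_H|\xi|^{4K-2H-1}/q$ with $|4K-2H-1|<1$, and $v\le|w|/\lambda$. So $w$ and $v$ satisfy the second hypothesis of Proposition \ref{as}. The number $2\nu-\alpha$ equals $2\nu$ or $4K-2H-1$, so it exceeds $-1$. Hence $\na{vg}$ and $\na{s_N}$ are finite, and $\na s<\infty$ if $\nu<\frac12$. By \eqref{ibp} and \eqref{repr1},
\begin{equation}\label{XN}
X_{T,N}=2\pi Q_T(s_N)-\bar Z_TR_T(w_N)+\E\big[\bar Z_TR_T(w_N)\big].
\end{equation}
By \eqref{Rbound}, the last two terms are bounded in $L^2(\Omega)$ uniformly in $T$ and $N$.

\begin{lemma}\label{denominator}
$D_T$ has a modification continuous in $T\geq1$, and $D_T/T\to\int vg$ almost surely.
\end{lemma}

\begin{proof}
The function $v$ is integrable. So is $vg(1+|\xi|^{-\alpha})$, because $\nu-\alpha$ equals $\nu$ or $2K-1$. Apply Lemma \ref{repr} to $v_N$ and let $N\to\infty$. This gives
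\[
D_T=T\int vg_T+2\pi Q_T(vg)+\frac{|Z_T|^2}{2\pi}\int v-2\RE\big(\bar Z_TR_T(v)\big).
\]
By Lemma \ref{appA} and dominated convergence, $\int vg_T$ is continuous in $T$ and tends to $\int vg$. Proposition \ref{as} handles the other terms.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}:}
Here $|\nu|<\frac12$. By \eqref{Rbound} and \eqref{Qbound} we may let $N\to\infty$ in \eqref{XN}, and we obtain
\begin{equation}\label{X}
X_T=2\pi Q_T(s)-\bar Z_TR_T(w)+\E\big[\bar Z_TR_T(w)\big].
\end{equation}
By Proposition \ref{as}, $X_T$ has a continuous modification and $X_T/T\to0$ almost surely. With Lemma \ref{denominator}, this proves (i).

By \eqref{X}, Proposition \ref{clt} and Slutsky's theorem, $\sqrt T(\hat\gamma^K_T-\gamma)$ converges in law to a centered bivariate normal variable $\varpi$ with
\[
\E|\varpi|^2=\frac{2\pi\int|s|^2}{(\int vg)^2},\qquad\E[\varpi^2]=\frac{2\pi\int s^2}{(\int vg)^2}.
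\]
Lemma \ref{appB} gives
\[
\int vg=\frac{\pi c_Hd}{\cos(\pi\nu/2)},\qquad\int|s|^2=\frac{\pi c_H^2\RE\gamma^{2\nu}}{\lambda\cos\pi\nu},\qquad\int s^2=-\frac{2\pi c_H^2\nu\bar\gamma^{2\nu-1}}{\cos\pi\nu}.
\]
Since $2\cos^2(\pi\nu/2)=1+\cos\pi\nu$, we get $\E|\varpi|^2=\sigma^2/d^2$ and $\E[\varpi^2]=(c+\mi b)/d^2$. This is (ii).

Finally let $K=\frac12$. Plancherel's theorem gives $D_T=\int_0^T|Z_t|^2\dif t$. The integrand $\bar Z\1_{[0,T]}$ is represented in $L^2$ by $y=\sqrt g\,\overline{\widehat Z_T}$. It satisfies $Uy=y$, and $\E\|y\|^2\le C\int g(Tg_T+1)/q<\infty$ by \eqref{ibp} and Lemma \ref{appA}(ii). For $Y$ in the first chaos, the divergence of $Yx$ is $YW(x)-\E[YW(x)]$. Hence $X_{T,N}$ is the divergence of
\[
\int_{-N}^N\overline{\widehat Z_T(\xi)}\,e_\xi\dif\xi=U(\1_{[-N,N]}y),
\]
which tends to $y$ in $L^2(\Omega;L^2)$. The divergence operator is closed, so $X_T=\int_0^T\bar Z_t\dif\zeta_t$.\hfill$\Box$

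\medskip
\noindent\textbf{Proof of Proposition \ref{cutoff}:}
Here $s_N=(\lambda+\mi(\xi-\omega))f\1_{[-N,N]}$ and $\int vg=\int f$. Fix $c_1,c_2\in\R$ and put
\[
t_N=\kappa_N^{-1/2}(\xi-\omega)f\,\1_{\{1\le|\xi|\le N\}},\qquad\phi_N=c_1\lambda f+c_2t_N .
\]
Since $\kappa_N\to\infty$, \eqref{XN} and \eqref{Qbound} give
\[
c_1\RE X_{T,N}+c_2\kappa_N^{-1/2}\IM X_{T,N}=2\pi Q_T(\phi_N)+o_P(\sqrt T).
\]
As $|\xi|\to\infty$, we have $|(\xi-\omega)f|\sim c_H|\xi|^{-2H}$, and the derivative of $(\xi-\omega)f$ is $O(|\xi|^{-1-2H})$. So $\|t_N\|^2\to2c_H^2$, while the supremum norm and the total variation of $t_N$ tend to zero. It follows that $\int ft_N\to0$ and $\|t_N(\cdot+x)-t_N\|^2\le C(1\wedge|x|)$. By homogeneity of $g$, $\delta_T(\xi)=\delta_{T|\xi|}(1)$, which tends to zero uniformly on $|\xi|\ge1$.

Hence \eqref{id1} and \eqref{id2} are $o(T)$ for the function $t_N$. As in Proposition \ref{clt}, we get $U\phi_NU^*\approx P\phi_NP\approx P\phi_N$. The functions $\phi_N$ are uniformly bounded, so \eqref{lindeberg} gives
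\[
\frac{2\pi Q_T(\phi_N)}{\sqrt T}\law\mathcal N\Big(0,\ 2\pi c_1^2\lambda^2\int f^2+4\pi c_2^2c_H^2\Big).
\]
We conclude by Lemma \ref{denominator} and the Cram\'er-Wold device.\hfill$\Box$

\subsection{The least squares statistic for an unknown spectrum}

Now let $g\in\G$ be arbitrary. Write $\phi^o(\xi)=\frac12(\phi(\xi)-\phi(-\xi))$ for the odd part of a function $\phi$. The gradient of $-\log q$ with respect to $\theta$, and its odd part, are
\begin{equation}\label{ell}
\ell(\xi)=\frac1{q(\xi)}\begin{pmatrix}-1\\2\xi\end{pmatrix},\qquad
\ell^o(\xi)=\frac{2\xi}{q(\xi)q(-\xi)}\begin{pmatrix}-\omega\\\xi^2+|\gamma|^2\end{pmatrix}.
\end{equation}
Let $\mathsf A$ be the Jacobian matrix of $\gamma\mapsto\theta$, which is invertible because $\lambda>0$. The derivative of $-\log q$ with respect to $\gamma$ in the direction $z$ is
\[
\ell_z=-2\RE(zr)=\ell^\top\mathsf Az .
\]
Put $\mathsf J=\frac1{2\pi}\int\ell^o(\ell^o)^\top$. For the rest of this section $\omega\ne0$. Lemma \ref{appC} shows that $\mathsf J$ is invertible and that $\mathsf A^\top\mathsf J\mathsf A=\Sigma^{-1}$.

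Let $w_j=m(\1_{\Lambda_j}-\1_{-\Lambda_j})$. The deterministic counterparts of the band statistics are
\[
\mathsf a_j^\pm=m\int_{\Lambda_j}\frac{g_T(\xi)}{q(\pm\xi)}\dif\xi,\qquad
\mathsf x_j=\int w_j\ell g_T=2m\int_{\Lambda_j}\ell^og_T,\qquad
\mathsf u_j=\frac mj\Big(\frac1{\mathsf a_j^-}-\frac1{\mathsf a_j^+}\Big).
\]

\begin{lemma}\label{weights}
Let $\Phi_T=\frac1m\sum_j\mathsf u_j^2\mathsf x_jw_j$. As $T\to\infty$,
\[
\frac1m\sum_j\mathsf u_j^2\mathsf x_j\mathsf x_j^\top\to64\pi\omega^2\mathsf J,\qquad\na{\Phi_Tg-32\omega^2\ell^o}\to0 .
\]
Moreover, $1/\mathsf a_j^\pm$, $|\mathsf u_j|$ and $|\mathsf x_j|$ are at most $Cm^3$.
\end{lemma}

\begin{proof}
Let $\xi\in\Lambda_j$. The endpoints of $\Lambda_j$ have ratio at most $2$ and are at least $1/T$. So $g_T\asymp g(\xi)$ on $\Lambda_j$, by \eqref{class} and Lemma \ref{appA}(ii). Also $q(\pm\xi)\asymp1+\xi^2$, and
\begin{equation}\label{diff}
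\mathsf a_j^+-\mathsf a_j^-=4\omega m\int_{\Lambda_j}\frac{\eta\,g_T(\eta)}{q(\eta)q(-\eta)}\dif\eta .
\end{equation}
Therefore, uniformly in $T$, $j$ and $\xi\in\Lambda_j$,
\begin{equation}\label{dom}
\mathsf a_j^\pm\asymp\frac{g(\xi)}{1+\xi^2},\qquad|\mathsf u_j|\le\frac C{g(\xi)},\qquad|\mathsf x_j|\le\frac{Cg(\xi)}{1+\xi}.
\end{equation}
On $[1/m,m+1]$ both $g$ and $1/g$ are at most $Cm$, which gives the last assertion.

Now fix $\xi>0$, and for large $T$ choose $j$ with $\xi\in\Lambda_j$. By Lemma \ref{appA}(iii),
\[
\mathsf u_j\to\frac{q(-\xi)-q(\xi)}{\xi g(\xi)}=\frac{4\omega}{g(\xi)},\qquad\mathsf x_j\to2g(\xi)\ell^o(\xi).
\]
By \eqref{dom}, $|\mathsf u_j\mathsf x_j|$ and $|\Phi_Tg|$ are at most $C/(1+\xi)$ on $\Lambda_j$. Both limits follow by dominated convergence, since $\Phi_Tg$ is odd and $\int_0^\infty\ell^o(\ell^o)^\top=\pi\mathsf J$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}:}
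By the formula for $q$, the regression errors are $\varepsilon_j:=y_j-x_j^\top\theta=\int w_jqI_T$. Whenever $M_T$ below is invertible,
\begin{equation}\label{error}
\tilde\theta_T-\theta=M_T^{-1}\Delta_T,\qquad M_T=\frac1m\sum_ju_j^2x_jx_j^\top,\qquad\Delta_T=\frac1m\sum_ju_j^2x_j\varepsilon_j .
\end{equation}

Let $w$ be real, supported in $\{1/m\le|\xi|\le m+1\}$, and bounded by $Cm^C$. By Lemma \ref{repr}, \eqref{Rbound}, \eqref{Qbound} and hypercontractivity, for every $n\geq1$,
\begin{equation}\label{band}
\Big\|\int wqI_T-\int wg_T-\frac{2\pi}TQ_T(wg)\Big\|_{L^n(\Omega)}\le\frac{C_nm^C}T,\qquad
\|Q_T(wg)\|_{L^n(\Omega)}\le C_nm^C\sqrt T .
\end{equation}
Apply this to $m\1_{\pm\Lambda_j}/q$, to the components of $w_j\ell$, and to $w_j$. In the last case $\int w_jg_T=0$ exactly, because $w_j$ is odd and $g_T$ is even. There are $m^2$ bands and $m=\lceil\log T\rceil$. So Markov's inequality with $n=20$ and the Borel-Cantelli lemma show that almost surely, for all large $T$,
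\[
\max_j\big(|a_j^+-\mathsf a_j^+|+|a_j^--\mathsf a_j^-|+|x_j-\mathsf x_j|+|\varepsilon_j|\big)\le T^{-2/5}.
\]
By the last assertion of Lemma \ref{weights}, it follows that $\max_j|u_j-\mathsf u_j|=O(m^CT^{-2/5})$. Hence, almost surely,
\[
M_T\to64\pi\omega^2\mathsf J,\qquad\Delta_T=O(m^CT^{-2/5}),\qquad\Delta_T=\int\Phi_TqI_T+O(m^CT^{-4/5}).
\]
The first two relations and \eqref{error} give $\tilde\theta_T\to\theta$, which proves (i).

Next apply \eqref{band} to the components of the odd function $\Phi_T$. With \eqref{Qbound} and Lemma \ref{weights}, the third relation gives
\[
\sqrt T\Delta_T=\frac{2\pi Q_T(\Phi_Tg)}{\sqrt T}+o_P(1)=64\pi\omega^2\frac{Q_T(\ell^o)}{\sqrt T}+o_P(1).
\]
By \eqref{error} and the delta method,
\begin{equation}\label{linear}
\sqrt T(\tilde\gamma_T-\gamma)=\mathsf A^{-1}\mathsf J^{-1}\frac{Q_T(\ell^o)}{\sqrt T}+o_P(1).
\end{equation}
By Proposition \ref{clt}, the limit is centered normal with covariance $(\mathsf A^\top\mathsf J\mathsf A)^{-1}=\Sigma$.\hfill$\Box$

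\medskip
\noindent\textbf{Proof of Proposition \ref{nongauss}:}
The process $Y_t=\gamma\int_0^\infty e^{-\gamma y}(\zeta_t-\zeta_{t-y})\dif y$ is stationary and ergodic, with spectral density $f=g/q$, and $Z_t=Y_t-e^{-\gamma t}Y_0$. For each $t\ge0$, the ergodic theorem gives, almost surely,
\[
\int e^{\mi\xi t}I_T(\xi)\dif\xi=\frac1T\int_0^{T-t}Z_{y+t}\bar Z_y\dif y\to\int e^{\mi\xi t}f(\xi)\dif\xi .
\]
By Fubini's theorem, almost surely this holds for $t=0$ and almost every $t$. Hence $I_T\dif\xi\to f\dif\xi$ weakly, almost surely. So $\varepsilon_j\to0$, and $u_j,x_j$ converge to $\mathsf u_j,\mathsf x_j$ computed with $g$ in place of $g_T$.

The limits of the $u_j$ are nonzero by \eqref{diff}. By \eqref{ell}, the ratio of the second to the first coordinate of $\lim x_j$ is $-1/\omega$ times a weighted mean of $\xi^2+|\gamma|^2$ over $\Lambda_j$. These ratios are distinct, so $\lim M_T$ is invertible. Strong consistency follows from \eqref{error}.

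Define $\widehat B^1_T,\widehat B^2_T$ in the same way as $\widehat\zeta_T$. Then
\[
|\widehat\zeta_T(\xi)|^2-|\widehat\zeta_T(-\xi)|^2=2\IM\Big(\widehat B^1_T(\xi)\overline{\widehat B^2_T(\xi)}\Big).
\]
So $\int w_jJ_T$ is bilinear in the independent processes $B^1,B^2$. Its second moment is therefore the same as in the Gaussian case, namely $O(1/T)$. Identity \eqref{repr2} holds pathwise if $R_T(w_j)$ is defined by the integral in \eqref{repr1}, and the second moments of $Z_T$ and $R_T(w_j)$ are again those of the Gaussian case. Thus $\E|\varepsilon_j|=O(T^{-1/2})$, and \eqref{error} gives the rate.\hfill$\Box$

\section{The efficiency bound for an unknown spectrum}\label{sec5}

In this section $g\in\G$ and $\omega\in\R$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\FH_T$.

\begin{lemma}\label{proj}
If $s\in L^2$ is bounded, then $s\Pi\approx sP$ and $\Pi s\approx Ps$.
\end{lemma}

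\begin{proof}
The operator $U^*=g^{-1/2}Pg^{1/2}$ is the operator $U$ associated with $1/g\in\G$. Apply \eqref{approx} to $\bar s$, for both $g$ and $1/g$, and take adjoints. This gives $sU^*\approx sP\approx sU$. By Lemma \ref{bounded}, $U\Pi=\Pi$ and $\Pi U=U$, so that $U^*\Pi=U^*$. Hence
\[
s\Pi=sU\Pi\approx sU^*\Pi=sU^*\approx sP .
\]
The second relation follows by taking adjoints.
\end{proof}

\begin{proposition}\label{lan}
For each $(z,k)$ and all large $T$, the laws $\PP^T_{z,k}$ and $\PP^T_{0,0}$ are equivalent. Under $\PP^T_{0,0}$,
\[
\log\frac{\mathrm d\PP^T_{z,k}}{\mathrm d\PP^T_{0,0}}=\frac{Q_T(\ell_z+k)}{\sqrt T}-\frac1{4\pi}\int(\ell_z+k)^2+o_P(1).
\]
\end{proposition}

\begin{proof}
Observing $Z$ on $[0,T]$ is equivalent to observing $V_t=Z_t+\gamma\int_0^tZ_y\dif y$ on $[0,T]$. Under $\PP^T_{0,0}$ we have $V=\zeta$. Put $h=z/\sqrt T$ and $r_h=1/(\gamma+h+\mi\xi)$, and let $\zeta'$ be the noise under $\PP^T_{z,k}$. Under that law, for a step function $\phi$ on $[0,T]$,
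\[
\int_0^T\phi\dif V=\int_0^T(\phi-h\psi)\dif\zeta',\qquad\psi(t)=\1_{[0,T]}(t)\int_0^\infty e^{-(\gamma+h)y}\phi(t+y)\dif y,
\]
and $\F\psi=P(r_h\F\phi)$. Write $V(x)=\int_0^T\phi\dif V$ for $x=\sqrt g\,\F\phi$. Under $\PP^T_{z,k}$, these variables form a centered, circularly symmetric Gaussian family with $\E|V(x)|^2=\langle(1+S)x,x\rangle$, where
\[
S=\Pi\Big[(1-hUr_h)^*\big(1+k/\sqrt T\big)(1-hUr_h)-1\Big]\Pi .
\]
Under both laws the family extends by continuity to $x\in\FH_T$.

Lemma \ref{bounded} gives $\op S=O(T^{-1/2})$. We have $r_h-r=-hrr_h$ and $\hs{Ur}=O(\sqrt T)$. Expanding the product therefore gives
\[
\hs{\sqrt TS-\Pi\big(k-zUr-\bar z\bar rU^*\big)\Pi}=O(1).
\]
By Lemma \ref{proj} and \eqref{approx}, $\Pi k\Pi\approx PkP$ and $\Pi Ur\Pi=Ur\Pi\approx UrP\approx PrP$. Since $\ell_z=-zr-\bar z\bar r$, we obtain
\begin{equation}\label{S}
\sqrt TS\approx P(\ell_z+k)P\approx U(\ell_z+k)U^*,\qquad\hs S^2\to\frac1{2\pi}\int(\ell_z+k)^2 .
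\end{equation}

Choose an orthonormal basis $(\varphi_n)$ of $\FH_T$ with $S\varphi_n=\mu_n\varphi_n$. The variables $\chi_n=V(\varphi_n)$ generate the observations. They are independent complex normal variables, with variance $1$ under $\PP^T_{0,0}$ and $1+\mu_n$ under $\PP^T_{z,k}$. For large $T$ we have $\sup_n|\mu_n|\le\frac12$ and $\sum_n\mu_n^2<\infty$. By Kakutani's theorem on product measures, the two laws are then equivalent, with log-likelihood ratio
\[
\sum_n\frac{\mu_n}{1+\mu_n}(|\chi_n|^2-1)+\sum_n\Big(\frac{\mu_n}{1+\mu_n}-\log(1+\mu_n)\Big).
\]
Since $\sup_n|\mu_n|\to0$ and $\sum_n\mu_n^2=O(1)$, this equals $I_{1,1}(S)-\frac12\hs S^2+o_P(1)$. Now use \eqref{S}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}:}
(i) By \eqref{linear} and Propositions \ref{lan} and \ref{clt}, the vector $\sqrt T(\tilde\gamma_T-\gamma)$ and the log-likelihood ratio are jointly asymptotically normal under $\PP^T_{0,0}$. Odd and even functions are orthogonal, so their limiting covariance is
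\[
\mathsf A^{-1}\mathsf J^{-1}\frac1{2\pi}\int\ell^o\,(\ell^\top\mathsf Az+k)=z .
\]
By Le Cam's third lemma, $\sqrt T(\tilde\gamma_T-\gamma)\law\mathcal N(z,\Sigma)$ under $\PP^T_{z,k}$. So $\tilde\gamma_T$ is regular.

The even function $k_z=\ell_z^o-\ell_z$ is an admissible choice of $k$, and $\ell_z+k_z=\ell^o_z$. By Propositions \ref{lan} and \ref{clt} and Lemma \ref{appC},
\[
\log\frac{\mathrm d\PP^T_{z,k_z}}{\mathrm d\PP^T_{0,0}}=z^\top\Xi_T-\tfrac12z^\top\Sigma^{-1}z+o_P(1),\qquad\Xi_T=\frac{\mathsf A^\top Q_T(\ell^o)}{\sqrt T}\law\mathcal N(0,\Sigma^{-1}).
\]
Thus the subfamily $(\PP^T_{z,k_z})_{z\in\R^2}$ is locally asymptotically normal with information $\Sigma^{-1}$. For such a family, the H\'ajek-Le Cam convolution theorem says that the limit law of a regular estimator has $\mathcal N(0,\Sigma)$ as a convolution factor. The local asymptotic minimax theorem bounds the minimax risk over finite sets of $z$ from below by $\int L\dif\mathcal N(0,\Sigma)$. See \citet[Theorems 3.11.2 and 3.11.5]{vw}. Both conclusions pass from the subfamily to the full family.

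(ii) If $\omega=0$ and $z$ is real, then $\ell_z=-2z\lambda/(\lambda^2+\xi^2)$ is even. Take $k=-\ell_z$. By Proposition \ref{lan} the likelihood ratio tends to $1$ in probability, and hence in $L^1$ by Scheff\'e's lemma. The limit law of a regular estimator would then be invariant under translation by $z$, which is impossible for $z\neq0$.\hfill$\Box$

\section{Appendix}

\begin{lemma}\label{appA}
Let $g\in\G$.
\begin{enumerate}
\item[(i)] $\int_Ig\int_Ig^{-1}\le C|I|^2$ for every bounded interval $I$.
\item[(ii)] $g_T(\xi)\le Cg(\xi)(1+|T\xi|^{-\alpha})$ for $T>0$ and $\xi\ne0$. Also $g_T(\xi)\ge C^{-1}g(\xi)$ for $|\xi|\ge1/T$.
\item[(iii)] As $T\to\infty$, $g_T\to g$ and $\delta_T\to0$ locally uniformly on $\R\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $M=\sup_I|\xi|$. On $I$ we have $g(\xi)\le Cg(M)(M/|\xi|)^\beta$ and $g(\xi)^{-1}\le Cg(M)^{-1}(M/|\xi|)^\alpha$. For $a\in[0,1)$, the mean of $(M/|\xi|)^a$ over $I$ is at most $2$ if $|I|\le M/2$, and at most $4/(1-a)$ otherwise.

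(ii) We have $F_T(x)\le CT(1+T|x|)^{-2}$. With $y=T\xi$, \eqref{class} gives
\[
\frac{g_T(\xi)}{g(\xi)}\le C\int\frac{|x/y|^\alpha+|x/y|^{-\beta}}{(1+|x-y|)^2}\dif x .
\]
Since $|x|^\alpha\le|y|^\alpha+|x-y|^\alpha$, the first term contributes at most $C(1+|y|^{-\alpha})$. The second contributes at most $C$ on $|x|\ge|y|/2$, and at most $C|y|(1+|y|)^{-2}$ on $|x|<|y|/2$. For the lower bound, use only $|\eta-\xi|\le1/(2T)$. There $F_T(\eta-\xi)\ge T/C$ and $g(\eta)\asymp g(\xi)$.

(iii) The functions $g$ and $\sqrt g$ are continuous off the origin and integrable against $(1+\xi^2)^{-1}$. Also $F_T$ is a probability density with $F_T(x)\le2/(\pi Tx^2)$. So $F_T*g\to g$ and $F_T*\sqrt g\to\sqrt g$ locally uniformly off the origin. Finally, $\delta_T=g_T/g-2(F_T*\sqrt g)/\sqrt g+1$.
\end{proof}

\begin{lemma}\label{appB}
For $|a|<1$, with principal powers,
\[
\int\frac{|\xi|^a}{q(\xi)}\dif\xi=\frac{\pi\RE\gamma^a}{\lambda\cos(\pi a/2)},\qquad\int|\xi|^ar(\xi)^2\dif\xi=-\frac{\pi a\gamma^{a-1}}{\cos(\pi a/2)}.
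\]
\end{lemma}

\begin{proof}
For $\gamma>0$, the beta integral gives
\[
\int_0^\infty\xi^a\big(r(\xi)+r(-\xi)\big)\dif\xi=\int_0^\infty\frac{2\gamma\xi^a}{\gamma^2+\xi^2}\dif\xi=\frac{\pi\gamma^a}{\cos(\pi a/2)}.
\]
This extends analytically to $\RE\gamma>0$. Since $\RE r=\lambda/q$, taking real parts gives the first formula. Differentiating in $\gamma$ gives the second.
\end{proof}

\begin{lemma}\label{appC}
For $z\in\mathbb C=\R^2$ we have $\frac1{2\pi}\int\ell_z^2=|z|^2/\lambda$, and
\[
z^\top\mathsf A^\top\mathsf J\mathsf Az=\frac1{2\pi}\int(\ell_z^o)^2=\frac12\Big(\frac{|z|^2}\lambda-\RE\frac{z^2}\gamma\Big).
\]
If $\omega\ne0$, then $\mathsf A^\top\mathsf J\mathsf A=\Sigma^{-1}$.
\end{lemma}

\begin{proof}
By residues,
\[
\int|r|^2=\frac\pi\lambda,\qquad\int r(\xi)r(-\xi)\dif\xi=\frac\pi\gamma,\qquad\int r^2=\int r(\xi)\overline{r(-\xi)}\dif\xi=0 .
\]
Hence $\frac1{2\pi}\int\ell_z^2=|z|^2/\lambda$ and $\frac1{2\pi}\int\ell_z(\xi)\ell_z(-\xi)\dif\xi=\RE(z^2/\gamma)$. Half the difference of these two numbers is $\frac1{2\pi}\int(\ell_z^o)^2$. Since $1/\gamma=(\lambda+\mi\omega)/|\gamma|^2$, the matrix of this quadratic form is
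\[
\frac1{2\lambda|\gamma|^2}\begin{bmatrix}\omega^2&\lambda\omega\\\lambda\omega&\omega^2+2\lambda^2\end{bmatrix}.
\]
For $\omega\ne0$ its inverse is $\Sigma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alazemi et~al.(2024)]{aacz}
Alazemi, F., Alsenafi, A., Chen, Y. and Zhou, H. (2024). Parameter estimation for the complex fractional Ornstein-Uhlenbeck processes with Hurst parameter $H\in(0,\frac12)$. arXiv:2406.18004.

\bibitem[Arat\'o et~al.(1962)]{aks}
Arat\'o, M., Kolmogorov, A. N. and Sinai, Ya. G. (1962). Evaluation of the parameters of a complex stationary Gauss-Markov process. \emph{Dokl. Akad. Nauk SSSR} 146, 747--750.

\bibitem[Avram(1988)]{av}
Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. \emph{Probab. Theory Related Fields} 79, 37--45.

\bibitem[Chandna and Walden(2011)]{cw}
Chandna, S. and Walden, A. (2011). Statistical properties of the estimator of the rotary coefficient. \emph{IEEE Trans. Signal Process.} 59, 1298--1303.

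\bibitem[Chen, Chen and Liu(2026)]{ccl}
Chen, H., Chen, Y. and Liu, Y. (2026). Optimal Gaussian approximation for complex Wiener-It\^o integrals. arXiv:2610.04532.

\bibitem[Chen, Hu and Wang(2017)]{chw}
Chen, Y., Hu, Y. and Wang, Z. (2017). Parameter estimation of complex fractional Ornstein-Uhlenbeck processes with fractional noise. \emph{ALEA} 14, 613--629.

\bibitem[Fox and Taqqu(1986)]{ft}
Fox, R. and Taqqu, M. S. (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.} 14, 517--532.

\bibitem[Gonella(1972)]{gon}
Gonella, J. (1972). A rotary-component method for analysing meteorological and oceanographic vector time series. \emph{Deep-Sea Res.} 19, 833--846.

\bibitem[Hu, Nualart and Zhou(2019)]{hnz}
Hu, Y., Nualart, D. and Zhou, H. (2019). Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. \emph{Stat. Inference Stoch. Process.} 22, 111--142.

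\bibitem[Hunt et~al.(1973)]{hmw}
Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.} 176, 227--251.

\bibitem[Kleptsyna and Le Breton(2002)]{klb}
Kleptsyna, M. L. and Le Breton, A. (2002). Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5, 229--248.

\bibitem[Marushkevych and Wallbrink(2026)]{mw}
Marushkevych, D. and Wallbrink, J. (2026). Concentration inequalities and Lasso estimation for high-dimensional fractional Ornstein-Uhlenbeck processes. arXiv:2612.28214.

\bibitem[Pipiras and Taqqu(2000)]{pt}
Pipiras, V. and Taqqu, M. S. (2000). Integration questions related to fractional Brownian motion. \emph{Probab. Theory Related Fields} 118, 251--291.

\bibitem[Sykulski et~al.(2017)]{sole}
Sykulski, A. M., Olhede, S. C., Lilly, J. M. and Early, J. J. (2017). Frequency-domain stochastic modeling of stationary bivariate or complex-valued signals. arXiv:1306.5993v4.

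\bibitem[Unterberger(2008)]{unt}
Unterberger, J. (2008). A central limit theorem for the rescaled L\'evy area of two-dimensional fractional Brownian motion with Hurst index $H<1/4$. arXiv:0808.3458.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Voutilainen et~al.(2019)]{vvitt}
Voutilainen, M., Viitasaari, L., Ilmonen, P., Torres, S. and Tudor, C. (2019). Vector-valued generalised Ornstein-Uhlenbeck processes. arXiv:1909.02376.

\end{thebibliography}

\end{document}
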